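# A short proof of the support theorem for additive exposure models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment effects are additive, a causal effect usually has many linear unbiased estimators (LUEs). One way to choose among them is to minimize the variance integrated over a prior. Kung and Sussman (2022) showed that a limit of these optimal estimators can be confined to any set of exposures that supports an LUE and is closed under linear span. They also gave a condition under which every exposure in the set receives non-zero weight. We prove this theorem from one inequality and one identity, without the block matrix inversions and case analysis of the original argument. The proof allows the prior variances to diverge at arbitrary rates, and it shows that the condition for non-zero weights is necessary as well as sufficient.

## 1 Introduction

In many experiments, an outcome responds to several aspects of the treatment allocation, such as a unit's own treatment and the treatments of its neighbors. If these effects add, then many different comparisons measure the same causal effect. The analyst must decide which exposures to use and how to weight them.

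Kung and Sussman (2022) make this decision by minimizing the variance averaged over a prior. Their main result, Theorem 2 of their paper, describes sets of exposures that can carry a limit of such estimators. To prove it, they show that the Lagrange system for the weights is invertible, partition it into five block rows and columns, and take limits of nested Schur complements. A second case handles unbiasedness constraints that become redundant on the chosen exposures.

In this paper, we prove the theorem without solving that system. Comparing the optimal estimator with one fixed competitor shows that the weights outside the chosen set tend to zero. An orthogonality identity then expresses the remaining weights in terms of these vanishing ones, which gives both their convergence and their limit. We also give a brief, independent proof of the affine basis theorem from the same paper. Our theorems are numbered as they are there, and the proofs use only elementary linear algebra.

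Section 2 reviews earlier work. Sections 3 and 4 set up the model and its unbiased estimators. Section 5 states the main theorem and works through an example, and Section 6 discusses the argument. The proofs are in the appendices, with the main theorem in Appendix B.

## 2 Background

Inverse probability weighting goes back to Horvitz and Thompson (1952), and Aronow and Samii (2017) applied it to general interference through exposure mappings. Sussman and Airoldi (2017) proposed integrated variance as a criterion for choosing among unbiased estimators under network interference. Kung and Sussman (2022) developed this criterion for general additive exposures. Theirs is the only earlier proof of the support theorem that we know.

Least squares problems with diverging weights have a longer history, and convergence results for them are classical. Van Loan (1985) analyzed such problems with the generalized singular value decomposition, and Stewart (1997) used the QR decomposition. Vavasis and Ye (1996) identified the limit as a layered least squares solution, and Kitahara and Tsuchiya (2008) studied the distance to that limit. Limits can also be obtained from the determinantal expansion of least squares solutions (Ben-Tal and Teboulle, 1990), as in the recent work of Holmes (2027).

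We use none of these results, but our ingredients are familiar. The comparison with a fixed competitor is the usual first step in analyzing the penalty method (Courant, 1943; Luenberger and Ye, 2008). The orthogonality argument is the usual derivation of a minimum norm solution. The priors are those of Kung and Sussman. Our contribution is to observe that applying orthogonality only to the retained exposures, before taking the limit, yields the whole theorem. In particular, we need neither the subsequence argument of the penalty method nor a separate solution of the limiting problem.

### 2.1 Potential Outcomes Framework

A treatment allocation $\mathbf z$ is drawn from a known design. Each unit has a fixed potential outcome for every allocation, and we see the one belonging to the allocation drawn (Rubin, 1974). Expectations and variances of estimators are taken over the design. The results concern a single unit, so we omit its index.

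## 3 Exposure Models

An exposure mapping sends each allocation to an exposure
$$
\vec e=(e_1,\dots,e_K)\in\mathcal E=\{0,\dots,m_1\}\times\dots\times\{0,\dots,m_K\},
$$
where each $m_k\ge1$. We write $p(\vec e)$ for the probability that the observed exposure $\vec e^{\,obs}$ equals $\vec e$. The following assumptions hold throughout.

**Assumption 1 (Positivity).** We have $p(\vec e)>0$ for all $\vec e\in\mathcal E$.

**Assumption 2 (Additivity).** The outcome under any allocation with exposure $\vec e$ is
$$
Y(\vec e)=\alpha+\sum_{k=1}^K\sum_{j=1}^{m_k}\theta_{k,j}\,\mathbb I\{e_k=j\}=\vec v_{\vec e}^{\,T}\boldsymbol\theta. \tag{1}
$$

Here $\Theta$ denotes the set of parameters $\alpha,\theta_{k,j}$, and $\boldsymbol\theta\in\mathbb R^{|\Theta|}$ is the unrestricted vector of their values. The non-zero vector $\vec v_{\vec e}\in\{0,1\}^{|\Theta|}$ records which parameters appear in $Y(\vec e)$. We write $\theta\in\vec e$ when the parameter $\theta$ appears.

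*Example 1 (Network Interference).* Suppose that treatment is binary and the unit has $d$ neighbors. Let $e_1$ count its treated neighbors and let $e_2$ be its own treatment. Then $\theta_{1,d}$ is the effect of treating all neighbors rather than none.

## 4 Linear Unbiased Estimators

The estimand is $\theta_{1,m_1}$. A linear estimator has the form $\hat\theta=w(\vec e^{\,obs})Y(\vec e^{\,obs})$, and we identify it with its weight vector $\mathbf w\in\mathbb R^{|\mathcal E|}$. Its support is the set of exposures with $w(\vec e)\ne0$. Convergence of estimators means convergence of weights.

Let $\mathbf C$ be the matrix with columns $p(\vec e)\vec v_{\vec e}$, and let $\mathbf b$ be the coordinate vector with $\mathbf b^T\boldsymbol\theta=\theta_{1,m_1}$. By Equation (1), $\mathbb E(\hat\theta)=\boldsymbol\theta^T\mathbf C\mathbf w$. Hence $\hat\theta$ is unbiased for every $\boldsymbol\theta$ exactly when
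$$
\mathbf C\mathbf w=\mathbf b. \tag{2}
$$

### 4.1 Affine Basis for Linear Unbiased Estimators

The Horvitz–Thompson estimator $HT_{\vec e}$ has weight $1/p(\vec e)$ at $\vec e$ and zero elsewhere, so its mean is $Y(\vec e)$. Write an exposure as $(a,y)$ with $y=(e_2,\dots,e_K)$. Let $|y|$ be the number of non-zero entries of $y$, and let $y'$ be $y$ with its first non-zero entry replaced by zero. Kung and Sussman consider the estimators
$$
\begin{aligned}
T_{(m_1,y)}&=HT_{(m_1,y)}-HT_{(0,y)} &&\text{for all } y,\\
T_{(a,y)}&=HT_{(m_1,y)}-HT_{(a,y)}+HT_{(a,y')}-HT_{(0,y')} &&\text{for } 0<a<m_1,\ |y|\ge1,\\
T_{(0,y)}&=HT_{(0,y)}-HT_{(0,y-y')}-HT_{(0,y')}+HT_{(0,0)} &&\text{for } |y|\ge2.
\end{aligned}
$$
The first two families form the set $\mathcal M$ and have mean $\theta_{1,m_1}$. The third forms the set $\mathcal Z$ and has mean zero.

**Theorem 1 (Affine basis).** *The LUEs are exactly the linear combinations of $\mathcal M\cup\mathcal Z$ whose coefficients on $\mathcal M$ sum to one. Each LUE has a unique such representation.*

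The members of $\mathcal Z$ are not themselves LUEs, so this is the sense in which $\mathcal M\cup\mathcal Z$ is an affine basis. The proof condenses the ordering idea of Kung and Sussman into a triangular change of basis (see Appendix A).

## 5 Optimal Linear Unbiased Estimators

Having described all LUEs, we now compare them by their variances.

### 5.1 Minimum Integrated Variance Linear Unbiased Estimators (MIV LUEs)

Let $\pi$ be a prior on $\boldsymbol\theta$ with mean zero and covariance $\boldsymbol\Sigma$. The prior variance of $Y(\vec e)$ is $\sigma^2(\vec e)=\vec v_{\vec e}^{\,T}\boldsymbol\Sigma\vec v_{\vec e}$. As in the original formulation, we take all these variances to be positive. Let $\mathbf W$ be diagonal with entries $p(\vec e)\sigma^2(\vec e)$.

An LUE has variance $\sum_{\vec e}p(\vec e)w(\vec e)^2Y(\vec e)^2-\theta_{1,m_1}^2$, and so
$$
\int\operatorname{Var}(\hat\theta)\,d\pi=\mathbf w^T\mathbf W\mathbf w-\mathbf b^T\boldsymbol\Sigma\mathbf b .
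$$
The *MIV LUE* for $\pi$ therefore minimizes $\mathbf w^T\mathbf W\mathbf w$ subject to Equation (2). It exists and is unique, being the point of a non-empty affine space nearest to the origin in the norm defined by $\mathbf W$.

### 5.2 Characterization of MIV LUEs

Fix a set of exposures $\mathcal E'\subseteq\mathcal E$. We consider priors that grow arbitrarily uncertain about the outcomes outside this set.

**Definition 1 (Isolating priors).** A family of priors $(\pi_\eta)_{\eta>0}$ *isolates* $\mathcal E'$ if, as $\eta\to\infty$,
$$
\sigma^2_\eta(\vec e)\to\sigma_*^2(\vec e)\in(0,\infty)\ \text{ for }\vec e\in\mathcal E',
\qquad
\sigma^2_\eta(\vec e)\to\infty\ \text{ for }\vec e\notin\mathcal E'.
$$

The subscripts $F$ and $N$ restrict a weight vector, or the columns of a matrix, to $\mathcal E'$ and to its complement, respectively. Let $\Theta^{NR}=\{\theta^{(1)},\dots,\theta^{(s)}\}$ index any maximal linearly independent set of rows of $\mathbf C_F$. The superscript $NR$ selects these rows. Let $\mathbf F_\eta$ be the block of $\mathbf W_\eta$ indexed by $\mathcal E'$, and put
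$$
\mathbf A=\mathbf C_F^{NR},\qquad \mathbf G_\eta=\mathbf A\mathbf F_\eta^{-1}\mathbf A^T .
$$
The proof shows that, under the hypotheses below, $\Theta^{NR}$ must contain $\theta_{1,m_1}$. We list this parameter first.

**Theorem 2 (Support theorem).** *Suppose that some LUE has support contained in $\mathcal E'$, and that*
$$
\operatorname{span}\big(\{\vec v_{\vec e}\}_{\vec e\in\mathcal E'}\big)\cap\{\vec v_{\vec e}\}_{\vec e\in\mathcal E}=\{\vec v_{\vec e}\}_{\vec e\in\mathcal E'}. \tag{3}
$$
*Then some family of priors isolates $\mathcal E'$. For every such family, the MIV LUEs $\mathbf w_\eta$ converge to an LUE $\mathbf w^*$ with $\operatorname{supp}(\mathbf w^*)\subseteq\mathcal E'$. Moreover, $\mathbf G_\eta$ converges to a positive definite matrix $\mathbf G_*$, and for each $\vec e\in\mathcal E'$,*
$$
w^*(\vec e)=\frac{1}{\sigma_*^2(\vec e)\det\mathbf G_*}\ \lim_{\eta\to\infty}\sum_{\ell=1}^{s}\operatorname{Adj}(\mathbf G_\eta)_{\ell,1}\,\mathbb I\{\theta^{(\ell)}\in\vec e\}, \tag{4}
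$$
*where $\operatorname{Adj}$ denotes the adjugate. In particular, $\operatorname{supp}(\mathbf w^*)=\mathcal E'$ if and only if the limit in Equation (4) is non-zero for every $\vec e\in\mathcal E'$.*

This contains both assertions of Theorem 2 of Kung and Sussman (2022): the existence of a limit of MIV LUEs supported within $\mathcal E'$, and the "if" half of the last sentence. The priors used in their proof are among those covered.

The reason for the result is that an LUE supported in $\mathcal E'$ keeps the objective $\mathbf w^T\mathbf W_\eta\mathbf w$ bounded. The optimal estimator does at least as well, so its weights must tend to zero wherever the prior variance diverges. Its other weights then solve a minimum norm problem whose data all converge (see Appendix B).

### 5.3 Example: Six-Term Exposure Set

Let $K=2$ and $\mathcal E'=\{0,m,m_1\}\times\{0,j\}$, where $0<m<m_1$ and $1\le j\le m_2$. This set contains the support of $HT_{(m_1,0)}-HT_{(0,0)}$. It satisfies Equation (3), because every other exposure involves a parameter absent from all six. Fix an isolating family and put
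$$
q(\vec e)=p(\vec e)w^*(\vec e),\quad r(\vec e)=\frac{p(\vec e)}{\sigma_*^2(\vec e)},\quad \rho_a=\frac{r(a,j)}{r(a,0)+r(a,j)},\quad g_a=r(a,0)\rho_a .
$$

By Equation (4), $q/r$ is additive in the two components. Hence $\mu=q(a,j)/r(a,j)-q(a,0)/r(a,0)$ does not depend on $a$. Unbiasedness gives $q(a,0)+q(a,j)=t_a$, where $(t_0,t_m,t_{m_1})=(-1,0,1)$, and also $\sum_a q(a,j)=0$. Solving these equations,
$$
q(a,j)=t_a\rho_a+\mu g_a,\qquad \mu=\frac{\rho_0-\rho_{m_1}}{g_0+g_m+g_{m_1}} .
$$
Both $q(m_1,j)$ and $-q(0,j)$ are convex combinations of $\rho_0,\rho_{m_1}\in(0,1)$, so the four weights with $a\ne m$ never vanish. The remaining two vanish exactly when $\mu=0$. Thus all six exposures are used if and only if
$$
r(m_1,j)\,r(0,0)\ne r(m_1,0)\,r(0,j).
$$
This agrees with the formula of Kung and Sussman for their coefficient $\alpha_3$, which is $q(m,0)$ here.

*Example 1 (continued).* Let $d\ge2$, and treat the units independently with probability $1/2$, so that $p(a,0)=p(a,1)$. Take the priors of Appendix B with $\mathbf B$ placing variance one on $\alpha$ and none on the other parameters. Then every $\rho_a$ equals $1/2$, and the limit is
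$$
\tfrac12\big(HT_{(d,0)}-HT_{(0,0)}\big)+\tfrac12\big(HT_{(d,1)}-HT_{(0,1)}\big).
$$
It uses only four of the six exposures, so the adjugate condition is not automatic.

## 6 Discussion

We proved the support theorem by using the optimality of the weights twice: against one fixed LUE, and against perturbations within $\mathcal E'$. The diverging variances enter only through a scalar inequality, so their rates do not matter. Redundant constraints need no separate case, because deleting dependent rows does not change a null space.

The argument also separates the roles of the hypotheses. The span condition is used only to construct isolating priors. Additivity is used only to write each outcome as a non-zero linear function of the parameters. The proof therefore applies to other linear outcome models, including those with selected interactions, once the indicators in Equation (4) are replaced by the entries of $\vec v_{\vec e}$. Like the original theorem, our result does not classify all supports of MIV LUEs, since the priors need not be isolating.

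## Appendix A: Affine Basis for the LUEs

*Proof of Theorem 1.* Let $\mathcal J$ be the set of exposures that index no $T_{\vec e}$. These are $(a,0)$ with $a<m_1$ and $(0,y)$ with $|y|=1$. List $\mathcal J$ first. Then list the other exposures with $a=0$, those with $a=m_1$, and the rest, each group in order of increasing $|y|$.

In this order, each $T_{\vec e}$ equals $\pm HT_{\vec e}$ plus terms for earlier exposures. The $T_{\vec e}$, together with the $HT_{\vec e}$ for $\vec e\in\mathcal J$, therefore form a basis of all linear estimators. An estimator with coordinates $c_{\vec e}$ in this basis has mean
$$
\Big(\sum_{T_{\vec e}\in\mathcal M}c_{\vec e}\Big)\theta_{1,m_1}+\sum_{\vec e\in\mathcal J}c_{\vec e}\,Y(\vec e).
$$
The outcomes indexed by $\mathcal J$ are $\alpha$ and the sums $\alpha+\theta_{k,j}$ with $(k,j)\ne(1,m_1)$. Together with $\theta_{1,m_1}$, they are linearly independent functions of $\boldsymbol\theta$. So the estimator is unbiased exactly when the first sum is one and $c_{\vec e}=0$ on $\mathcal J$. ∎

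## Appendix B: Characterizing MIV LUEs

*Proof of Theorem 2.* Let $\mathbf u$ be an LUE supported in $\mathcal E'$. The matrices $\mathbf A$ and $\mathbf C_F$ have the same row space, and hence the same null space. Since $\mathbf C_F\mathbf u_F=\mathbf b\neq\mathbf 0$, we get $\mathbf b^{NR}=\mathbf A\mathbf u_F\ne\mathbf 0$. Thus $\theta_{1,m_1}\in\Theta^{NR}$, and listing it first gives $\mathbf b^{NR}=(1,0,\dots,0)^T$.

**The priors.** Let $\boldsymbol\Sigma$ be positive semi-definite with null space $V=\operatorname{span}(\{\vec v_{\vec e}\}_{\vec e\in\mathcal E'})$, such as the orthogonal projection onto $V^\perp$. Let $\mathbf B$ be positive semi-definite with every $\vec v_{\vec e}^{\,T}\mathbf B\vec v_{\vec e}>0$. The identity qualifies, as do the positive semi-definite matrices with positive entries used by Kung and Sussman. The prior $\mathcal N(\mathbf 0,\eta\boldsymbol\Sigma+\mathbf B)$ has
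$$
\sigma_\eta^2(\vec e)=\eta\,\vec v_{\vec e}^{\,T}\boldsymbol\Sigma\vec v_{\vec e}+\vec v_{\vec e}^{\,T}\mathbf B\vec v_{\vec e}.
$$
The coefficient of $\eta$ vanishes exactly when $\vec v_{\vec e}\in V$, which by Equation (3) means $\vec e\in\mathcal E'$. So these priors isolate $\mathcal E'$. From now on, take any isolating family.

**Weights outside $\mathcal E'$.** By optimality, for every exposure $\vec e$,
$$
p(\vec e)\,\sigma_\eta^2(\vec e)\,w_\eta(\vec e)^2\ \le\ \mathbf w_\eta^T\mathbf W_\eta\mathbf w_\eta\ \le\ \mathbf u^T\mathbf W_\eta\mathbf u=\mathbf u_F^T\mathbf F_\eta\mathbf u_F. \tag{5}
$$
The right side has a finite limit, while $\sigma^2_\eta(\vec e)\to\infty$ for $\vec e\notin\mathcal E'$. Hence $\mathbf w_{\eta,N}\to\mathbf 0$.

**Weights inside $\mathcal E'$.** If $\mathbf A\mathbf h=\mathbf 0$, then $\mathbf C_F\mathbf h=\mathbf 0$, so adding $t\mathbf h$ to $\mathbf w_{\eta,F}$ preserves unbiasedness for all real $t$. The objective is smallest at $t=0$, which forces $\mathbf h^T\mathbf F_\eta\mathbf w_{\eta,F}=0$. Thus $\mathbf F_\eta\mathbf w_{\eta,F}$ is orthogonal to the null space of $\mathbf A$, and so $\mathbf w_{\eta,F}=\mathbf F_\eta^{-1}\mathbf A^T\boldsymbol\lambda_\eta$ for some $\boldsymbol\lambda_\eta$.

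The rows of Equation (2) indexed by $\Theta^{NR}$ now read $\mathbf G_\eta\boldsymbol\lambda_\eta+\mathbf C_N^{NR}\mathbf w_{\eta,N}=\mathbf b^{NR}$. Since $\mathbf A$ has independent rows, $\mathbf G_\eta$ is positive definite, and therefore
$$
\mathbf w_{\eta,F}=\mathbf F_\eta^{-1}\mathbf A^T\mathbf G_\eta^{-1}\big(\mathbf b^{NR}-\mathbf C_N^{NR}\mathbf w_{\eta,N}\big). \tag{6}
$$

**The limit.** By Definition 1, $\mathbf F_\eta$ tends to a diagonal matrix $\mathbf F_*$ with positive diagonal. Hence $\mathbf G_\eta$ tends to the positive definite matrix $\mathbf G_*=\mathbf A\mathbf F_*^{-1}\mathbf A^T$. Every factor in Equation (6) converges, so $\mathbf w_\eta\to\mathbf w^*$, where
$$
\mathbf w^*_N=\mathbf 0,\qquad \mathbf w^*_F=\mathbf F_*^{-1}\mathbf A^T\mathbf G_*^{-1}\mathbf b^{NR}.
$$
Equation (2) passes to the limit, so $\mathbf w^*$ is an LUE. Finally, the $(\vec e,\ell)$ entry of $\mathbf F_*^{-1}\mathbf A^T$ is $\mathbb I\{\theta^{(\ell)}\in\vec e\}/\sigma_*^2(\vec e)$, and the $\ell$th entry of $\mathbf G_*^{-1}\mathbf b^{NR}$ is $\operatorname{Adj}(\mathbf G_*)_{\ell,1}/\det\mathbf G_*$. Since the adjugate is continuous, this gives Equation (4) and the criterion for $\operatorname{supp}(\mathbf w^*)=\mathcal E'$. ∎
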